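\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\E}{\mathbb E}

\title{Short Proofs for Sequential Monte Carlo with Gaussian Mixture
Approximation in Infinite Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential Monte Carlo (SMC) approximates the posterior of a Bayesian inverse
problem by repeatedly re-weighting, resampling and moving a set of particles.
Lu, Jia and Meng proved a convergence theorem for SMC that admits Gaussian
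priors on a Hilbert space, and applied it to a preconditioned Crank--Nicolson
kernel built from a Gaussian mixture. We prove their theorem from one identity
and the variance of a sample mean. The test function is centered at the value
computed by the algorithm and is transported backward to the prior. In this
direction the random normalizing constants are factors of size at most one, and
they can be discarded. No stability estimate for re-weighting, auxiliary
particle measure or martingale is needed. For $J$ layers, the factor $2^J$ in
the original bound improves to $2J$. We also give short proofs of the two
accompanying results, that the mixture kernel is well defined and that Gaussian
mixtures are dense in total variation, each under weaker hypotheses.
\end{abstract}

\section{Introduction}

When a coefficient of a partial differential equation is inferred from noisy
data, the Bayesian solution is a probability measure on a function space
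\cite{DS}. Sampling methods formulated on that space can be analyzed without
reference to a mesh. Two such methods are the preconditioned Crank--Nicolson
(pCN) algorithm \cite{CRSW} and sequential Monte Carlo (SMC) \cite{DDJ,BJMS}.

Lu, Jia and Meng \cite{LJM} combined SMC with a Gaussian mixture version of
pCN, called pCN-GM. Their main theorem \cite[Theorem 2.7]{LJM} bounds the error
of $N$ particles by an explicit multiple of $N^{-1/2}$, without assuming that
the likelihood is bounded away from zero. To apply it, they show that pCN-GM is
well defined in infinite dimensions \cite[Theorems 2.9 and 2.10]{LJM}. They
also show that Gaussian mixtures approximate the posterior in total variation
\cite[Section 2.4]{LJM}.

The difficulty in the convergence theorem is that each re-weighting divides by
a random number, which may be very small. There are two established ways of
handling this.
\begin{itemize}
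\item One proves a Lipschitz estimate for re-weighting by comparing two
quotients, combines it with estimates for sampling and mutation, and solves the
resulting recursion. This is the argument of Rebeschini and van Handel
\cite{RvH}, used in \cite{BJMS,DS} and adapted in \cite{LJM}.
\item One introduces an unnormalized particle measure, estimates its error by a
martingale decomposition, and transfers the estimate to the normalized measure.
See Del Moral \cite{DM}, and Schweizer
\cite[Lemma 2.2 and Proposition 2.3]{Sch}, who also needs no positive lower
bound on the weights.
\end{itemize}

For the well-definedness of pCN-GM, the proof in \cite{LJM} computes the
spectra of block covariance operators. A shorter route, used for related
proposals in \cite[Section 3.2]{BGLFS} and \cite{RS}, compares the proposal
with ordinary pCN through the Cameron--Martin and Feldman--H\'ajek criteria.
For denseness, \cite{LJM} truncates the potential and invokes a
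finite-dimensional approximation theorem \cite{NNCM}. Denseness on Hilbert
spaces in Wasserstein distance, which does not control total variation, is
treated in \cite{LAM}.

The present paper makes three simplifications.
\begin{enumerate}
\item We prove the convergence theorem by going from the last layer to the
first. The random denominators then become multipliers in $[0,1]$, so there is
no quotient to estimate.
\item We write the pCN-GM proposal as a fixed linear combination of the current
state and \emph{two} draws from a mixture component. The required equivalence
follows because products and images of equivalent measures are equivalent.
\item We obtain denseness from a separation argument and martingale
convergence. Neither continuity of the potential nor a finite-dimensional
approximation theorem is used.
\end{enumerate}
No result of \cite{LJM} is used in the proofs. The remarks after each theorem
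identify the ideas taken from earlier work.

Subsection \ref{s:overview} fixes the notation, and Subsections
\ref{s:smc}--\ref{s:gm} state the three theorems. Section \ref{s:disc}
discusses their scope. Appendix \ref{s:proofs} contains the complete proofs.

\section{SMC with Gaussian mixtures}

\subsection{Overview of the algorithm}\label{s:overview}

The prior is a Gaussian measure $\mu_0=\cN(0,\cC)$ on a real separable Hilbert
space $\cH$. Its covariance is self-adjoint, strictly positive and of trace
class, with eigenvalues $\lambda_i$ and orthonormal eigenbasis $(\phi_i)$. All
functions are Borel. We write $\mu(f)=\int f\,d\mu$, and $\mu\simeq\nu$ when
$\mu$ and $\nu$ are equivalent, that is, have the same null sets.

Given potentials $\Phi_1,\dots,\Phi_J$, define the re-weighting operators, the
intermediate measures and their normalizing constants by
\begin{equation}
(L_j\mu)(f)=\frac{\mu(e^{-\Phi_j}f)}{\mu(e^{-\Phi_j})},\qquad
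\mu_j=L_j\mu_{j-1},\qquad Z_j=\mu_{j-1}(e^{-\Phi_j}).
\end{equation}
If the denominator vanishes, put $L_j\mu=\mu$; nothing below depends on this
convention. In an inverse problem the posterior is
$\mu^{\mathrm d}=Z^{-1}e^{-\Phi}\mu_0$. One takes $\Phi_j=h_j\Phi$ with $h_j>0$
and $\sum_jh_j=1$, so that $\mu_J=\mu^{\mathrm d}$ and $Z_1\cdots Z_J=Z$.

Let $P_j$ be a Markov kernel preserving $\mu_j$, acting on measures by
$(P_j\mu)(dv)=\int P_j(u,dv)\mu(du)$. Let $S^N\mu$ be the empirical measure of
$N$ fresh independent draws from $\mu$. The SMC algorithm is
\begin{equation}\label{e:alg}
\mu_j^N=S^N\nu_j\quad(0\le j\le J),\qquad\text{where}\quad
\nu_0=\mu_0,\quad \nu_j=P_jL_j\mu_{j-1}^N .
\end{equation}
Its error is measured by
\begin{equation}
d(\mu,\nu)=\sup_{|f|_\infty\le1}\|\mu(f)-\nu(f)\|_2,\qquad
\|X\|_2=(\E|X|^2)^{1/2},
\end{equation}
where $f$ is deterministic. For deterministic measures, $d$ is the total
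variation distance $d_{\mathrm{TV}}$, normalized as the $L^1$ distance between
densities.

\subsection{Convergence theory of SMC}\label{s:smc}

The hypotheses are those of \cite[Assumptions 2.2]{LJM}.

\begin{assumptions}\label{A}
There is $\kappa_1>0$ such that, for $1\le j\le J$,

\noindent(a) $e^{-\Phi_j}\le\kappa_1^{-1}$ on $\cH$;

\noindent(b) $\Phi_j<\infty$ holds $\mu_0$-almost everywhere.
\end{assumptions}

By induction on $j$, they give $0<Z_j\le\kappa_1^{-1}$ and $\mu_j\simeq\mu_0$.

\begin{theorem}\label{t:smc}
Under Assumptions \ref{A}, for all $J,N\ge1$,
\begin{equation}\label{e:main}
d(\mu_J^N,\mu_J)
\le\frac1{\sqrt N}\left(1+\frac{2J}{\kappa_1^JZ_1\cdots Z_J}\right)
\le\frac1{\sqrt N}\left(1+\sum_{j=1}^J\frac{2^j}{\kappa_1^j}
\prod_{k=1}^j\frac1{Z_{J+1-k}}\right).
\end{equation}
\end{theorem}

The last expression is the bound of \cite[Theorem 2.7]{LJM}. For an inverse
problem with $\Phi\ge0$ one can take $\kappa_1=1$, and the middle expression is
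$(1+2J/Z)/\sqrt N$. See Appendix \ref{p:smc} for the proof.

\begin{remark}
The closest earlier argument is the Feynman--Kac decomposition \cite{DM,Sch}.
The operators $T_j$ in our proof come from there, and retaining the factors
that we discard would recover that decomposition. The simplification is to
apply the operators to the random function $f-\nu_J(f)$, in the way that one
substitutes an estimator into an estimating equation. A pathwise triangle
inequality then bounds the normalized error directly. This removes the
unnormalized measure, its martingale and the transfer step.
\end{remark}

\subsection{The pCN kernel based on Gaussian mixtures}\label{s:pcn}

Fix $\beta\in(0,1]$ and put $\gamma=\sqrt{1-\beta^2}$. For $1\le k\le M$, let
$\pi_k=\cN(m_k,\cC_k)$ be Gaussian measures on $\cH$, with weights $w_k>0$
summing to one. The pCN-GM proposal, in the form analyzed in
\cite[Appendix D.4]{LJM}, is
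\begin{equation}
Q=\sum_{k=1}^Mw_kQ_k,\qquad
Q_k(u,\cdot)=\cN\bigl(\gamma u+(1-\gamma)m_k,\ \beta^2\cC_k\bigr).
\end{equation}
For a measure $\eta$ on $\cH\times\cH$, let $\eta'$ be its image under
$(u,v)\mapsto(v,u)$. Given a target $\rho$, put $\eta=\rho(du)Q(u,dv)$. The
Metropolis--Hastings algorithm is called well defined if $\eta\simeq\eta'$. Its
kernel is then
\begin{equation}\label{e:MH}
P(u,dv)=a(u,v)Q(u,dv)+\delta_u(dv)\int(1-a(u,w))Q(u,dw),\qquad
a=\min\Bigl\{1,\frac{d\eta'}{d\eta}\Bigr\}.
\end{equation}
Write $\rho_k=\mu_0(du)Q_k(u,dv)$. Then $\mu_0(du)Q(u,dv)=\sum_kw_k\rho_k$ and
$\mu_0(dv)Q(v,du)=\sum_kw_k\rho_k'$.

\begin{theorem}\label{t:pcn}
Suppose that $\pi_k\simeq\mu_0$ for every $k$.

\noindent(a) The $2M$ measures $\rho_k,\rho_k'$ are mutually equivalent. For
every probability measure $\rho\simeq\mu_0$ we have
$\rho(du)Q(u,dv)\simeq\rho(dv)Q(v,du)$, and the kernel \eqref{e:MH} preserves
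$\rho$.

\noindent(b) The measures $\rho_k$ and $\rho_k'$ are Gaussian, with means
$(0,(1-\gamma)m_k)$ and $((1-\gamma)m_k,0)$ and covariances
\[
\cV_k=\begin{bmatrix}\cC&\gamma\cC\\ \gamma\cC&\beta^2\cC_k+\gamma^2\cC
\end{bmatrix},\qquad
\cV_k'=\begin{bmatrix}\beta^2\cC_k+\gamma^2\cC&\gamma\cC\\ \gamma\cC&\cC
\end{bmatrix}.
\]
These operators are self-adjoint, strictly positive and of trace class. For all
$k,l$, the operator $\cV_k^{-1/2}\cV_l'\cV_k^{-1/2}-I$ extends to a
Hilbert--Schmidt operator.
\end{theorem}

This contains \cite[Theorems 2.9 and 2.10]{LJM}, without their assumption that
the $\cC_k$ have the eigenfunctions of $\cC$. It is proved in Appendix
\ref{p:pcn}. Since $\mu_j\simeq\mu_0$, any fixed number of pCN-GM steps with
target $\mu_j$ can serve as $P_j$ in \eqref{e:alg}. The resulting algorithm,
SMC-pCN-GM, is therefore well defined and satisfies \eqref{e:main}.

\begin{remark}
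Comparison with the symmetric joint law of ordinary pCN is a known method
\cite{BGLFS,RS}, and the passage from equivalence to invariance is Tierney's
\cite{Tie}. Using two draws lets us make the comparison without any criterion
for equivalence of Gaussian measures. The Feldman--H\'ajek theorem enters only
afterward, to read off the Hilbert--Schmidt assertion, which the algorithm does
not need.
\end{remark}

\subsection{Approximation by Gaussian mixtures}\label{s:gm}

Let $\cG$ be the set of Gaussian measures on $\cH$ that are equivalent to
$\mu_0$ and have diagonal covariance in the basis $(\phi_i)$.

\begin{theorem}\label{t:gm}
For every probability measure $\mu\ll\mu_0$ and every $\epsilon>0$, there is a
finite convex combination $\tilde\mu$ of elements of $\cG$ with
$d_{\mathrm{TV}}(\tilde\mu,\mu)<\epsilon$.
\end{theorem}

The denseness theorem in \cite[Section 2.4]{LJM} is the case
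$\mu=Z^{-1}e^{-\Phi}\mu_0$ with $\Phi$ continuous. The hypothesis
$\mu\ll\mu_0$ is also necessary, since every such $\tilde\mu$ vanishes on the
null sets of $\mu_0$. Appendix \ref{p:gm} contains the proof.

\begin{remark}
The proof joins two classical ideas: the Hahn--Banach approach to universal
approximation, as in \cite{Cyb}, and Doob's martingale proof of posterior
consistency \cite{Doob}. For approximation by mixtures of conjugate
distributions in finite dimensions, see \cite{DH}.
\end{remark}

\section{Discussion}\label{s:disc}

We have recovered the convergence, well-definedness and denseness theorems of
\cite{LJM}, with a smaller constant in the first and fewer hypotheses in the
other two. The proof of Theorem \ref{t:smc} uses no Gaussian or Hilbert space
structure. We do not claim that its constant is optimal.

As in \cite[Theorem 2.7]{LJM}, the potentials and kernels are fixed in advance.
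Choosing them from the current particles requires a separate analysis. We have
not treated the reduced algorithm SMC-GM of \cite{LJM}, which omits the
acceptance step, or its error estimate. Like the original denseness theorem,
Theorem \ref{t:gm} gives no bound on the number of components.

\appendix
\section{Proofs of the theorems}\label{s:proofs}

\subsection{Proof of Theorem \ref{t:smc} (convergence of SMC)}\label{p:smc}

\begin{proof}
Given the earlier layers, the particles of layer $j$ are independent with law
$\nu_j$. Hence every deterministic $\psi$ with $|\psi|_\infty\le1$ satisfies
\begin{equation}\label{e:mc}
\|(\mu_j^N-\nu_j)(\psi)\|_2^2=\frac1N\,\E\operatorname{Var}_{\nu_j}(\psi)
\le\frac1N .
\end{equation}
Put $g_j=\kappa_1e^{-\Phi_j}\in[0,1]$ and
$(T_j\psi)(u)=g_j(u)\int\psi(v)P_j(u,dv)$. The linear operator $T_j$ does not
increase the supremum norm. By the definition of $L_j$,
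\begin{equation}\label{e:id}
\mu(T_j\psi)=\mu(g_j)\,(P_jL_j\mu)(\psi)
\end{equation}
for every probability measure $\mu$ and every bounded $\psi$. Both sides vanish
if $\mu(g_j)=0$.

Fix $f$ with $|f|_\infty\le1$. For each realization of the particles, define
\[
f_J=f-\nu_J(f),\qquad f_{j-1}=T_jf_j\quad(j=J,\dots,1).
\]
Applying \eqref{e:id} to $\psi=f_j$, first with $\mu=\mu_{j-1}$ and then with
$\mu=\mu_{j-1}^N$, gives
\[
\mu_{j-1}(f_{j-1})=\kappa_1Z_j\,\mu_j(f_j),\qquad
|\mu_{j-1}^N(f_{j-1})|\le|\nu_j(f_j)|.
\]
Let $z=\kappa_1^JZ_1\cdots Z_J$. Since $\nu_0=\mu_0$ and $\nu_J(f_J)=0$, these
two relations yield
\begin{equation}\label{e:tel}
z\,|\mu_J(f)-\nu_J(f)|=|\nu_0(f_0)|
=\sum_{j=0}^{J-1}\bigl(|\nu_j(f_j)|-|\nu_{j+1}(f_{j+1})|\bigr)
\le\sum_{j=0}^{J-1}|(\mu_j^N-\nu_j)(f_j)|.
\end{equation}
The function
\[
f_j=T_{j+1}\cdots T_Jf-\nu_J(f)\,T_{j+1}\cdots T_J1
\]
is random only through the coefficient $\nu_J(f)\in[-1,1]$. So the $j$th term
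on the right of \eqref{e:tel} is at most
\[
|(\mu_j^N-\nu_j)(T_{j+1}\cdots T_Jf)|+|(\mu_j^N-\nu_j)(T_{j+1}\cdots T_J1)|,
\]
whose $L^2$ norm is at most $2/\sqrt N$ by \eqref{e:mc}. Thus
$\|\mu_J(f)-\nu_J(f)\|_2\le2J/(z\sqrt N)$. Adding the last sampling error,
$\|\mu_J^N(f)-\nu_J(f)\|_2\le1/\sqrt N$, proves the first inequality in
\eqref{e:main}. The second holds because the term $j=J$ of its sum is $2^J/z$,
and $2J\le2^J$.
\end{proof}

\subsection{Proof of Theorem \ref{t:pcn} (well-definedness of pCN-GM)}
\label{p:pcn}

\begin{proof}
(a) Since $(1-\gamma)^2\le1-\gamma^2=\beta^2$, the two numbers
$s,t=\frac12\bigl(1-\gamma\pm\sqrt{2\beta^2-(1-\gamma)^2}\bigr)$ are real. They
satisfy
\[
s+t=1-\gamma,\qquad s^2+t^2=\beta^2 .
\]
If $x,y$ are independent with law $\pi_k$, then $\gamma u+sx+ty$ therefore has
law $Q_k(u,\cdot)$. Let $A(u,x,y)=(u,\gamma u+sx+ty)$, and let $A_\#$ denote
the image of a measure under $A$. Finite products and images preserve
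equivalence, so
\begin{equation}\label{e:eq}
\rho(du)Q_k(u,dv)=A_\#(\rho\otimes\pi_k\otimes\pi_k)
\simeq A_\#(\mu_0\otimes\mu_0\otimes\mu_0)
=\cN\left(0,\begin{bmatrix}\cC&\gamma\cC\\ \gamma\cC&\cC\end{bmatrix}\right)
=:\sigma .
\end{equation}
Here we used $\gamma^2+s^2+t^2=1$. The measure $\sigma$ does not depend on $k$,
and $\sigma'=\sigma$. Taking $\rho=\mu_0$ shows that all $\rho_k$ and $\rho_k'$
are equivalent to $\sigma$. Summing \eqref{e:eq} with the weights $w_k$ gives
$\eta\simeq\sigma\simeq\eta'$.

The accepted part of $\rho(du)P(u,dv)$ is $a\eta=\min(\eta,\eta')$, and the
rejected part is carried by the diagonal. Both are symmetric. The two marginals
of $\rho(du)P(u,dv)$ thus agree, which says that $P\rho=\rho$.

(b) The measure $\rho_k=A_\#(\mu_0\otimes\pi_k\otimes\pi_k)$ is a continuous
linear image of a Gaussian measure. It is therefore Gaussian, and the formula
for $A$ gives the stated mean and covariance. The operator $\cV_k$ is
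self-adjoint with trace class blocks, and
\[
\langle\cV_k(p,q),(p,q)\rangle
=\langle\cC(p+\gamma q),p+\gamma q\rangle+\beta^2\langle\cC_kq,q\rangle .
\]
If this vanishes, then $\langle\cdot,q\rangle$ is constant $\pi_k$-a.e., hence
$\mu_0$-a.e. This forces $q=0$, and then $p=0$. Exchanging the coordinates
gives the statements for $\rho_k'$.

Finally, we use the necessity part of the Feldman--H\'ajek theorem
\cite[Theorem 2.25]{DZ}. If two Gaussian measures on a separable Hilbert space
are equivalent and have injective covariances $V$ and $W$, then
$B=V^{-1/2}W^{1/2}$ is bounded and $BB^*-I$ is Hilbert--Schmidt. Here $BB^*$ is
the bounded extension of $V^{-1/2}WV^{-1/2}$. By (a), this applies to $\rho_k$
and $\rho_l'$.
\end{proof}

\subsection{Proof of Theorem \ref{t:gm} (denseness of Gaussian mixtures)}
\label{p:gm}

\begin{proof}
Identify measures with their densities in $L^1(\mu_0)$, whose dual is
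$L^\infty(\mu_0)$. Suppose that $\mu$ lies outside the closed convex hull of
$\cG$. The Hahn--Banach theorem then gives a bounded function $f$ and a number
$c$ with
\begin{equation}\label{e:sep}
\pi(f)\le c<\mu(f)\qquad\text{for all }\pi\in\cG .
\end{equation}
Let $U$ have law $\mu_0$, and consider the observations
$Y_{ik}=\langle U,\phi_i\rangle+\xi_{ik}$, $k\ge1$. The $\xi_{ik}$ are standard
normal variables, independent of each other and of $U$. Put
$\cF_n=\sigma(Y_{ik}:i,k\le n)$ and $\cF_\infty=\sigma(\bigcup_n\cF_n)$.

Given $\cF_n$, the coordinates of $U$ remain independent. By the
one-dimensional Bayes formula, their laws are
\[
\cN\Bigl(\frac{\lambda_i}{1+n\lambda_i}\sum_{k\le n}Y_{ik},\
\frac{\lambda_i}{1+n\lambda_i}\Bigr)\quad(i\le n),\qquad
\cN(0,\lambda_i)\quad(i>n).
\]
Only finitely many factors of $\mu_0$ have changed, each to an equivalent
normal law. The conditional law of $U$ therefore belongs to $\cG$, and
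\eqref{e:sep} gives $\E[f(U)\mid\cF_n]\le c$ almost surely.

By the strong law of large numbers,
$\langle U,\phi_i\rangle=\lim_n n^{-1}\sum_{k\le n}Y_{ik}$ almost surely for
every $i$. So $U$ is $\cF_\infty$-measurable up to a null set. L\'evy's
martingale convergence theorem now gives
\[
f(U)=\E[f(U)\mid\cF_\infty]=\lim_{n\to\infty}\E[f(U)\mid\cF_n]\le c
\quad\text{almost surely}.
\]
Thus $f\le c$ holds $\mu_0$-a.e. Since $\mu\ll\mu_0$, we get $\mu(f)\le c$,
contradicting \eqref{e:sep}.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{BGLFS} A. Beskos, M. Girolami, S. Lan, P. E. Farrell, A. M. Stuart.
Geometric MCMC for infinite-dimensional inverse problems.
J. Comput. Phys. 335 (2017), 327--351.

\bibitem{BJMS} A. Beskos, A. Jasra, E. A. Muzaffer, A. M. Stuart.
Sequential Monte Carlo methods for Bayesian elliptic inverse problems.
Stat. Comput. 25 (2015), 727--737.

\bibitem{CRSW} S. L. Cotter, G. O. Roberts, A. M. Stuart, D. White.
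MCMC methods for functions: modifying old algorithms to make them faster.
Statist. Sci. 28 (2013), 424--446.

\bibitem{Cyb} G. Cybenko. Approximation by superpositions of a sigmoidal
function. Math. Control Signals Systems 2 (1989), 303--314.

\bibitem{DH} S. R. Dalal, W. J. Hall. Approximating priors by mixtures of
natural conjugate priors. J. R. Stat. Soc. Ser. B 45 (1983), 278--286.

\bibitem{DZ} G. Da Prato, J. Zabczyk. Stochastic Equations in Infinite
Dimensions, 2nd ed. Cambridge University Press, 2014.

\bibitem{DS} M. Dashti, A. M. Stuart. The Bayesian approach to inverse
problems. In: Handbook of Uncertainty Quantification. Springer, 2017, 311--428.

\bibitem{DM} P. Del Moral. Feynman--Kac Formulae: Genealogical and Interacting
Particle Systems with Applications. Springer, 2004.

\bibitem{DDJ} P. Del Moral, A. Doucet, A. Jasra. Sequential Monte Carlo
samplers. J. R. Stat. Soc. Ser. B 68 (2006), 411--436.

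\bibitem{Doob} J. L. Doob. Application of the theory of martingales. In: Le
Calcul des Probabilit\'es et ses Applications. CNRS, Paris, 1949, 23--27.

\bibitem{LAM} D. L\'opez-Montero, A. \'Alvarez-L\'opez, M. Matabuena.
Gaussian mixture models in Hilbert spaces via kernel methods.
arXiv:2605.05996, 2026.

\bibitem{LJM} H. Lu, J. Jia, D. Meng. Sequential Monte Carlo with Gaussian
mixture approximation for infinite-dimensional statistical inverse problems.
arXiv:2503.16028, 2025.

\bibitem{NNCM} T. T. Nguyen, H. D. Nguyen, F. Chamroukhi, G. J. McLachlan.
Approximation by finite mixtures of continuous density functions that vanish at
infinity. Cogent Math. Stat. 7 (2020), 1750861.

\bibitem{RvH} P. Rebeschini, R. van Handel. Can local particle filters beat the
curse of dimensionality? Ann. Appl. Probab. 25 (2015), 2809--2866.

\bibitem{RS} D. Rudolf, B. Sprungk. On a generalization of the preconditioned
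Crank--Nicolson Metropolis algorithm. Found. Comput. Math. 18 (2018), 309--343.

\bibitem{Sch} N. Schweizer. Non-asymptotic error bounds for sequential MCMC and
stability of Feynman--Kac propagators. arXiv:1204.2382, 2012.

\bibitem{Tie} L. Tierney. A note on Metropolis--Hastings kernels for general
state spaces. Ann. Appl. Probab. 8 (1998), 1--9.
\end{thebibliography}

\end{document}
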